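# Ghost Roles and the Scaling Parameter of the Neighborhood Pattern Similarity Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral gaps of the neighborhood pattern similarity matrix of an undirected graph grow with the scaling parameter $\beta$, and the same behavior has been assumed for directed graphs. We show that it fails for directed stochastic block models, where long patterns turn noise into spurious eigenvalues, or *ghosts*. In a graph without any structure, the first ghost appears when $\beta^2$ exceeds $2-\sqrt2$ times its convergence bound. Closer to the bound, ghosts come in generations of doubling size that obey an explicit law. We also determine when the dominant subspace loses the roles, and we find the gap-maximizing $\beta$ for normal role structures with balanced noise.

## 1 Introduction

Role extraction groups the nodes of a directed network according to the way in which they connect to other groups. The indirect approach of Browet and Van Dooren [8] counts the targets that two nodes reach along the same pattern of incoming and outgoing edges. Patterns of length $j\le k$ receive the weight $\beta^{2(j-1)}$, which produces a similarity matrix $S_k$. The number of roles is read from a gap in its spectrum, and the nodes are clustered using its dominant subspace [9].

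Marchand, Gallivan, Huang and Van Dooren [13] justified this procedure for ideal graphs. They also proved that, for undirected graphs, the ratio of two distinct nonzero eigenvalues of $S_k$ increases with $k$ and $\beta$. On empirical grounds they adopted this trend for directed graphs, which let them confine their perturbation analysis to $S_1$ [13, Remark 4.1 and Section 4.2]. Barbarino, Noferini and Van Dooren [4] later proved that the gap identifies the roles in a directed stochastic block model. Their bounds are derived for $\beta^2\le 1/(6\|A\|^2)$, which is at most one third of the convergence bound, and they leave the best choice of $k$ and $\beta$ open.

In this paper, we ask whether the recurrence can create roles that the graph does not have. We show that it can, and that the outcome depends on whether the role structure splits into orthogonal invariant parts.

1. If it does not split, the $q$ true eigenvalues are followed by generations of $q,2q,4q,\dots$ ghosts as $\beta$ approaches its bound. For balanced noise, we give the asymptotic value of every leading eigenvalue for all admissible $k$ and $\beta$. The false gaps eventually become at least as large as the true one.
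2. If it splits, as it does for communities, the true gap eventually shrinks, and ghosts displace roles from the dominant subspace. For normal role structures with balanced noise, we obtain the gap-maximizing $\beta$ in closed form.

The mechanism is a block tridiagonal form of the adjacency matrix in which $S_k$ is graded. The tools come from several sources. The form combines a Riccati equation in the manner of Stewart [16] with Krylov spaces of a matrix and its transpose [10]. Graded matrices were analyzed by Stewart and Zhang [17], and rank growth under maps of small Kronecker rank was used in [11] to bound singular values from above. The detachment of each generation is a transition of Baik–Ben Arous–Péché type [1, 2], which we locate by the resolvent argument of [5]. The limiting noise is described by a Fock space [14, 15].

## 2 The Perturbed Role Model

This section fixes the parameters and the random model, and records the two facts about the noise that we need.

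### 2.1 The Similarity Recurrence

Let $\Gamma_A[X]:=AXA^T+A^TXA$, and let $\rho(\Gamma_A)$ be its spectral radius. The similarity matrices are
$$S_0=0,\qquad S_k=\Gamma_A[I+\beta^2S_{k-1}].$$
We describe the parameters by
$$t:=\beta^2\rho(\Gamma_A)\in[0,1),\qquad L:=\sum_{0\le i<k}t^i .$$
The convergence bound is $t=1$, and $L$ is the effective pattern length. We allow $k=\infty$, in which case $S_{k-1}=S_k$ and $L=1/(1-t)$. Both $k\geq 1$ and $t$ may depend on the number $n$ of nodes in any way.

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order, and the *gaps* are $r_i:=\lambda_i(S_k)/\lambda_{i+1}(S_k)$. Indices stay fixed as $n\to\infty$, and asymptotic statements hold in probability. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ and $y/x$ are bounded. Matrix estimates use the spectral norm, and $c,\kappa$ denote positive constants.

### 2.2 Random Graphs with Roles

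There are $q\ge1$ roles, of sizes $n_a=\pi_an+O(1)$ with $\pi_a>0$. Let $Z\in\{0,1\}^{n\times q}$ be the assignment matrix and $U:=Z(Z^TZ)^{-1/2}$. The entries of $A$ are independent, and an edge from role $a$ to role $b$ has probability $fP_{ab}$. Here $P\in(0,1)^{q\times q}$ is fixed, $f=f_n\in(0,1]$ has a limit $f_0\ge 0$, and
$$d:=nf\ge\log^5n .$$
We define
$$\Theta_{ab}:=\sqrt{\pi_a\pi_b}\,P_{ab},\qquad C:=[\,\Theta\ \ \Theta^T\,],$$
and assume throughout that $C$ has rank $q$. The size of the noise is described by
$$v_{ab}:=P_{ab}(1-f_0P_{ab}),\qquad \bar v:=\sum_{a,b}\pi_a\pi_bv_{ab},\qquad \nu:=\bar vd,\qquad \epsilon:=\sqrt\nu/d .$$
Note that $\epsilon^2\asymp1/d$.

**Definition 2.1.** The noise is *balanced* if $\sum_b\pi_bv_{ab}=\sum_b\pi_bv_{ba}=\bar v$ for every role $a$.

For instance, flipping each entry of an ideal adjacency matrix with the same probability gives balanced noise, whatever the role graph and the role sizes. This is the model of [13, Section 4.2] with $p_{in}=p_{out}$.

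We normalize by setting $A_1:=A/d$, $A_2:=A_1^T$, $\Theta_1:=\Theta$ and $\Theta_2:=\Theta^T$. The noise matrices $W_1$ and $W_2=W_1^T$ are defined by
$$A_s=U\Theta_sU^T+\epsilon W_s,\qquad s=1,2. \tag{2.1}$$

### 2.3 The Reduced Recurrence

The matrix $\Theta\otimes\Theta+\Theta^T\otimes\Theta^T$ of $\Gamma_\Theta$ is symmetric and has positive entries. Its Perron root $\rho$ is therefore simple and strictly dominant. Hence $\hat X_i:=\rho^{-i}\Gamma_\Theta^i[I]$ converges to a nonzero Perron eigenmatrix $\hat X_\infty\succeq0$. Each $\hat X_i$ with $i<\infty$ is positive definite, because $C$ has rank $q$.

**Definition 2.2.** Let $m:=\operatorname{rank}\hat X_\infty$. The role structure is *indecomposable* if $m=q$, and *decomposable* otherwise.

Equivalently, it is decomposable when $\Theta$ and $\Theta^T$ share a nontrivial invariant subspace. Indeed, the equation $\Gamma_\Theta[\hat X_\infty]=\rho\hat X_\infty$ shows that $\ker\hat X_\infty$ is invariant under both. Conversely, multiplying $\hat X_\infty$ by the orthogonal projector onto a common invariant subspace preserves this equation. If $m=q$, the simplicity of $\rho$ forces the projector to be $0$ or $I$.

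Let $K\in\mathbb R^{2q\times q}$ be an orthonormal basis of $\ker C$, and put
$$\hat Y:=\sum_{i<k}t^i\hat X_i,\qquad D:=I_2\otimes\hat Y,\qquad \Lambda:=(K^TD^{-1}K)^{-1}. \tag{2.2}$$
We have $\hat Y\succeq I$, and $\hat Y/L\to\hat X_\infty$ if $L\to\infty$. So all eigenvalues of $\hat Y$ are of order $L$ whenever $m=q$ or $L=O(1)$.

### 2.4 The Limit of the Noise

Let $\mathcal F_j$ have as orthonormal basis the words $a_0s_1a_1\cdots s_ja_j$, where the $a_i$ are roles and $s_i\in\{1,2\}$. Let $\mathcal F:=\bigoplus_{j\ge0}\mathcal F_j$, and let $\Omega_0$ be the inclusion of $\mathbb R^q=\mathcal F_0$ in $\mathcal F$. For a word $w$ ending in the role $a$, set
$$\ell_1w:=\sum_b\sqrt{\pi_bv_{ba}/\bar v}\;\,w1b,\qquad \ell_2w:=\sum_b\sqrt{\pi_bv_{ab}/\bar v}\;\,w2b .$$
The operator $\ell:=[\,\ell_1\ \ell_2\,]$ is injective, and it is an isometry if the noise is balanced. Put $\omega_1:=\ell_1+\ell_2^T$ and $\omega_2:=\omega_1^T$.

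**Lemma 2.1.**

*(a) We have $\|W_1\|_F^2\sim n$ and $\|[\,W_1\ W_2\,]\|\le\kappa+o(1)$. For balanced noise one can take $\kappa=1+\sqrt2$.*

*(b) For every noncommutative monomial $p$, we have $U^Tp(W_1,W_2)U\to\Omega_0^Tp(\omega_1,\omega_2)\Omega_0$.*

The proof is in Appendix A. The constant $1+\sqrt2$ was conjectured in [4], and we deduce it from the general inequalities of [3, 7].

The lemma consists of countably many limits in probability, so every subsequence has a further subsequence on which they all hold almost surely. From now on we may therefore argue with a deterministic sequence that satisfies Lemma 2.1, and pass to subsequences freely.

We write $Q\rightsquigarrow\Omega$ if
$$Q=\sum_pp(W_1,W_2)UB_p+o(1),\qquad \Omega=\sum_pp(\omega_1,\omega_2)\Omega_0B_p$$
for a fixed finite sum with constant matrices $B_p$. If $Q\rightsquigarrow\Omega$ and $Q'\rightsquigarrow\Omega'$, then $W_sQ\rightsquigarrow\omega_s\Omega$ and $Q^TQ'\to\Omega^T\Omega'$. In particular,
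$$N:=[\,W_1U\ \ W_2U\,]\rightsquigarrow\ell(I_2\otimes\Omega_0),\qquad U^TN\to0,\qquad N^TN\to G\succ0, \tag{2.3}$$
where $G=I$ for balanced noise.

## 3 Analysis of the Graded Structure of the Similarity Matrix

Near the convergence bound, the eigenvalues of $S_k$ have many different orders of magnitude, and a normwise estimate captures only the largest. In this section we first obtain such an estimate, uniformly in $k$ and $t$. We then construct a basis that exposes the smaller eigenvalues.

### 3.1 A Uniform Normwise Estimate

Let $\Gamma:=\Gamma_{A_1}$, let $\rho_n$ be its spectral radius, and let $X_i:=\rho_n^{-i}\Gamma^i[I]$. Then
$$Y:=I+\beta^2S_{k-1}=\sum_{i<k}t^iX_i,\qquad S:=S_k/d^2=\Gamma[Y].$$

**Lemma 3.1.** *We have $\rho_n\to\rho$ and $\sup_{i\ge1}\|X_i-U\hat X_iU^T\|\to0$. Consequently, with $\Pi:=I-UU^T$,*
$$Y=\Pi+U\hat YU^T+o(L). \tag{3.1}$$

*Proof.* Let $\Gamma_0:=\Gamma_{U\Theta U^T}$. In the norm on maps induced by the spectral norm, $\Gamma-\Gamma_0=O(\epsilon)$. Choose $0<r<\rho$ larger than the moduli of the other eigenvalues of $\Gamma_\Theta$. Outside the disc $|z|<r$ and an arbitrarily small fixed disc around $\rho$, the resolvent
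$$(z-\Gamma_0)^{-1}[M]=z^{-1}(M-UU^TMUU^T)+U\,(z-\Gamma_\Theta)^{-1}[U^TMU]\,U^T$$
is bounded uniformly in $n$. Thus $(z-\Gamma)^{-1}$ exists there and differs from it by $O(\epsilon)$.

The spectral projectors $\mathcal P$ and $\mathcal P_0$ for the small disc then differ by $O(\epsilon)$, so both have rank one. The eigenvalue of $\Gamma$ in that disc is real, because $\Gamma$ is self-adjoint for the Frobenius inner product. It therefore equals $\rho_n$, and $\rho_n\to\rho$. Cauchy's formula gives, uniformly in $i$ and $n$,
$$\Gamma^i=\rho_n^i\mathcal P+O(r^i),\qquad \Gamma_0^i=\rho^i\mathcal P_0+O(r^i). \tag{3.2}$$
Since $\Gamma_0^i[I]=\rho^iU\hat X_iU^T$ for $i\ge1$, this controls all large $i$ at once. For each fixed $i$ the claim follows from $\Gamma-\Gamma_0\to0$. ∎

### 3.2 A Staircase Form

Applying $A$ and $A^T$ to $\operatorname{Im}Z$ produces $2q$ new directions. A small tilt of the subspace removes half of them exactly. The remaining half corresponds to $\ker C$.

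**Theorem 3.1.** *Fix $J\ge1$. For large $n$ there is an orthogonal matrix $[\,Q_0\ \cdots\ Q_{J+1}\,]$, where $Q_0$ has $q$ columns and $Q_j$ has $2^{j-1}q$ columns for $1\le j\le J$, such that the blocks $A_s^{ij}:=Q_i^TA_sQ_j$ have the following properties.*

*(a) $A_s^{ij}=0$ for $|i-j|>1$.*

*(b) $Q_0=U+O(\epsilon)$ and $A_s^{00}=\Theta_s+O(\epsilon)$. All other blocks are $O(\epsilon)$, and $A_s^{ij}=\epsilon Q_i^TW_sQ_j+O(\epsilon^2)$ for $i,j\ge1$.*

*(c) Let $R_j:=\epsilon^{-1}[\,A_1^{j+1,j}\ A_2^{j+1,j}\,]$. The square matrices $\begin{bmatrix}C\\R_0\end{bmatrix},R_1,\dots,R_{J-1}$ have invertible limits.*

*(d) For balanced noise, $R_0\to K^T$ and $R_j\to I$ for $1\le j<J$. Moreover, $Q_j\rightsquigarrow\Omega_j$ for $j\le J$, where*
$$\Omega_1=\ell(I_2\otimes\Omega_0)K,\qquad \Omega_{j+1}=\ell(I_2\otimes\Omega_j)\quad(j\ge1).$$

*Proof.* Let $V=U+F$ with $U^TF=0$, and put $\Phi(F):=(I-VU^T)[\,W_1V\ W_2V\,]$. By (2.1),
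$$(I-VU^T)[\,A_1V\ \ A_2V\,]=\epsilon\Phi(F)-FC. \tag{3.3}$$
Let $C^+:=C^T(CC^T)^{-1}$. For large $n$, the map $F\mapsto\epsilon\Phi(F)C^+$ is a contraction of the set $\{F:U^TF=0,\ \|F\|\le1\}$. At its fixed point we have $F=O(\epsilon)$ and $\Phi(F)=N+o(1)$, and the right-hand side of (3.3) equals $\epsilon\Phi(F)KK^T$.

For $j\le J$ define $Q_j:=M_j(M_j^TM_j)^{-1/2}$, where $M_0:=V$, $M_1:=(I-Q_0Q_0^T)\Phi(F)K$ and
$$M_{j+1}:=\epsilon^{-1}\Big(I-\sum_{i\le j}Q_iQ_i^T\Big)[\,A_1Q_j\ \ A_2Q_j\,],\qquad j\ge1 .$$
Since $(I-Q_0Q_0^T)U=O(\epsilon)$, replacing $\epsilon^{-1}A_s$ by $W_s$ in this formula causes an error $O(\epsilon)$.

We claim that $M_j^TM_j$ has a positive definite limit and that $Q_j\rightsquigarrow\Omega_j$, where $\Omega_j$ maps into $\mathcal F_0\oplus\dots\oplus\mathcal F_j$ and its $\mathcal F_j$ component $\Omega_j'$ is injective. For $j=0$ this is clear, and for $j=1$ it follows from $M_1=NK+o(1)$ and (2.3). In the induction step,
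$$M_{j+1}\rightsquigarrow\Big(I-\sum_{i\le j}\Omega_i\Omega_i^T\Big)[\,\omega_1\Omega_j\ \ \omega_2\Omega_j\,]. \tag{3.4}$$
The $\mathcal F_{j+1}$ component of this limit is $\ell(I_2\otimes\Omega_j')$, which is injective. This proves the claim. Let $Q_{J+1}$ complete the basis.

By construction, $A_s^{ij}=0$ for $i>j+1$. Since $A_2=A_1^T$, (a) follows. Part (b) follows from (2.1) and $Q_i^TU=O(\epsilon)$ for $i\ge1$. For (c), note that $R_0\to(K^TGK)^{1/2}K^T$ by (3.3), and that $R_j=(M_{j+1}^TM_{j+1})^{1/2}$ for $j\ge1$.

If $\ell$ is an isometry, then $\Omega_1$ has the form in (d). Inductively, $\ell_s^T\Omega_j$ maps into $\operatorname{Im}\Omega_{j-1}$, so the limit in (3.4) is the isometry $\ell(I_2\otimes\Omega_j)$. This gives (d). ∎

### 3.3 Grading and Pivots

For the rest of this section and in Section 4, matrices are written in the staircase basis. For a positive definite block matrix $M$, let $M_{\le j}$ be its leading submatrix on the blocks $0,\dots,j$. Its $j$-th *pivot* $M^{(j)}$ is the Schur complement of $M_{\le j-1}$ in $M_{\le j}$. To *scale* $M$ by $(\delta_0,\delta_1,\dots)$ is to divide its $(i,j)$ block by $\delta_i\delta_j$.

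We order the columns of $[\,A_1\ A_2\,]$ so that the two copies of each block are adjacent. In this ordering $I_2\otimes M$ is denoted by $M^{[2]}$, and its pivots are $I_2\otimes M^{(j)}$.

**Lemma 3.2.** *Let $\mathcal E:=\operatorname{diag}(I,\epsilon I,\dots,\epsilon^{J+1}I)$. Then*
$$0\preceq Y-I\preceq\kappa(L\mathcal E^2+\epsilon^2I).$$
*If $m=q$ and $L\to\infty$, then also $Y_{\le J}\succeq cL(\mathcal E^2)_{\le J}$.*

*Proof.* Let $\Delta_i$ be block diagonal with $j$-th block $\epsilon^{\min(i,j)}I$. By Theorem 3.1(a,b), $\Delta_{i+1}^{-1}A_s\Delta_i$ is bounded. Hence $\Gamma[\Delta_i^2]\preceq\kappa\Delta_{i+1}^2$. For $1\le i\le J+1$ this gives
$$X_i\preceq\kappa\Delta_i^2\preceq\kappa(\mathcal E^2+\epsilon^2I).$$
For $i>J$, Lemma 3.1 and $\Delta_{J+1}=\mathcal E$ give $X_i\preceq\|X_{i-J-1}\|X_{J+1}\preceq\kappa\mathcal E^2$, uniformly in $i$. Summing over $i$ proves the upper bound.

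The matrices $\tilde X_i:=\mathcal E^{-1}X_i\mathcal E^{-1}$ with $i>J$ are thus uniformly bounded. In $\mathcal E^{-1}A_s\mathcal E$, the $(0,0)$ block and the subdiagonal blocks are bounded, and all other blocks are $O(\epsilon)$. Therefore, for $0\le j<J$,
$$\rho_n(\tilde X_{i+1})_{\le j+1}=T_j\big((\tilde X_i)_{\le j}\big)^{[2]}T_j^T+O(\epsilon),\qquad T_j:=\operatorname{diag}\Big(\begin{bmatrix}C\\R_0\end{bmatrix},R_1,\dots,R_j\Big),$$
and $T_j^{-1}$ is bounded. If $m=q$, Lemma 3.1 gives $(\tilde X_i)_{\le0}\succeq cI$ uniformly in $i$. Applying the identity $J$ times gives $(\tilde X_i)_{\le J}\succeq cI$ for $i>2J$. These indices carry a weight of at least $L-2J-1$ in $Y$. ∎

**Lemma 3.3** (cf. [17]). *Let $M\succ0$ have a fixed number of blocks, and let $\tilde M$ be its scaling by $(\delta_0,\delta_1,\dots)$, where $\delta_{j+1}/\delta_j\to0$. Suppose that $\tilde M$ is bounded, and that $\tilde M$ without its last block row and column has a bounded inverse. Then the ordered eigenvalues of $M$ are asymptotic to those of $M^{(0)}$, followed by those of $M^{(1)}$, and so on.*

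*Proof.* Write $\tilde M=T\operatorname{diag}(\tilde M^{(j)})T^T$, where $T$ is block unit lower triangular and bounded. Undoing the scaling multiplies the $(i,j)$ block of $T$ by $\delta_i/\delta_j$. Thus $M=T'\operatorname{diag}(M^{(j)})T'^T$ with $T'=I+o(1)$. By the minimax principle, this congruence changes every eigenvalue by a factor $1+o(1)$. Each pivot is $O(\delta_j^2)$, and each one except the last is at least $c\delta_j^2I$, which fixes their order. ∎

## 4 The Eigenvalues of the Perturbed Similarity Matrix

We can now describe the leading spectrum. The *generation* $g(i)$ of an index $i$ is the least $j\ge0$ with $i\le2^jq$, so the generations have the same sizes as the staircase blocks. Define
$$\psi(x):=\begin{cases}3+2\sqrt2,&x\le1+\sqrt2,\\[1mm] \dfrac{x(x+1)}{x-1},&x>1+\sqrt2.\end{cases}$$
This is the outlier map of a spiked covariance model with aspect ratio two [2]. It is continuous and nondecreasing, and $\psi(x)\sim x$ as $x\to\infty$.

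**Theorem 4.1.** *Suppose that the role structure is indecomposable or that $L=O(1)$. Then*
$$\lambda_i(S_k)\asymp d+Ld^{\,2-g(i)}\quad(i\ge1),\qquad \lambda_i(S_k)\sim d^2\lambda_i(CDC^T)\quad(i\le q). \tag{4.1}$$
*If the noise is balanced, then moreover*
$$\lambda_{q+i}(S_k)\sim\nu\,\psi\big(\lambda_i(\Lambda)\big),\qquad 1\le i\le q, \tag{4.2}$$
$$\lambda_{2i-1}(S_k)\sim\lambda_{2i}(S_k)\sim\nu\,\psi\big(1+\beta^2\lambda_i(S_{k-1})\big),\qquad i>q. \tag{4.3}$$

For balanced noise, the noise level is thus $(3+2\sqrt2)\nu$, and the ghosts are the eigenvalues beyond the $q$-th that separate from it. By (4.3), every sufficiently large ghost produces two more.

*Proof.* Pass to a subsequence on which each $\delta_j:=\sqrt L\,\epsilon^j$ has a limit in $[0,\infty]$. Let $h$ be the least $j\ge0$ for which this limit is finite.

Assume first that $h<\infty$. Then $\epsilon/\delta_h\to0$. If $h\ge1$, then $L\to\infty$ and hence $m=q$. Take $J=h+1$, and merge the last two blocks into a tail block indexed by $*$.

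*Step 1: the eigenvalues of $Y$.* Let $\tilde Y$ be $Y$ scaled by $(\delta_0,\dots,\delta_{h-1},1,1)$. By Lemma 3.2, $\tilde Y$ is bounded and $\tilde Y_{\le h-1}\succeq cI$. The same scaling makes $Y-I$ a bounded positive semidefinite matrix whose tail block is $o(1)$. Hence
$$\tilde Y=\operatorname{diag}(\tilde Y_{\le h},I)+o(1). \tag{4.4}$$
The eigenvalues of $Y^{(j)}$ are of order $\delta_j^2$ for $j<h$, while $I\preceq Y^{(h)}=O(1)$. Apply Lemma 3.3 with the blocks $h$ and $*$ taken together. It shows that the eigenvalues of $Y$ in generation $j\le h$ are asymptotic to those of $Y^{(j)}$, and that the later ones tend to $1$.

*Step 2: the pivots of $S$.* Scale $S=[\,A_1\ A_2\,]Y^{[2]}[\,A_1\ A_2\,]^T$ by $(\delta_0,\dots,\delta_h,\epsilon)$, and express the result through $\tilde Y$. This divides the block rows of $A_s$ by the scales of $S$ and multiplies its block columns by those of $Y$. The $(0,0)$ block, the subdiagonal blocks and the $(*,*)$ block are then bounded. Every other block is $O(\epsilon+\epsilon/\delta_h)=o(1)$.

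Let $W_*$ be the compression of $W_1$ to the tail, and put $M:=W_*W_*^T+W_*^TW_*$. By (4.4), up to an error that is $o(1)$ after scaling, $S$ is the sum of $\epsilon^2M$ on the tail and of
$$T(Y_{\le h})^{[2]}T^T,\qquad T:=\operatorname{diag}\Big(\begin{bmatrix}C\\ \epsilon R_0\end{bmatrix},\epsilon R_1,\dots,\epsilon R_h\Big), \tag{4.5}$$
on the original blocks $0,\dots,h+1$.

Put $D_n:=I_2\otimes Y^{(0)}$, which equals $D+o(L)$ by (3.1). The matrices $D_n^{1/2}C^T$ and $D_n^{-1/2}K$ span orthogonal complements, so
$$D_n-D_nC^T(CD_nC^T)^{-1}CD_n=K(K^TD_n^{-1}K)^{-1}K^T .$$
The pivots of (4.5) are therefore
$$\begin{aligned}\Sigma_0&=CD_nC^T,\\ \Sigma_1&=\epsilon^2R_0K(K^TD_n^{-1}K)^{-1}K^TR_0^T,\\ \Sigma_{j+1}&=\epsilon^2R_j(I_2\otimes Y^{(j)})R_j^T,\qquad 1\le j\le h.\end{aligned} \tag{4.6}$$
For $j\le h$ the eigenvalues of $\Sigma_j$ are of order $\delta_j^2$, and $\Sigma:=\epsilon^{-2}\Sigma_{h+1}$ is bounded. The scaled leading part on the blocks $0,\dots,h$ thus has a bounded inverse, so the $o(1)$ error changes the scaled pivots by $o(1)$. With $E$ the inclusion of block $h+1$ in the tail, we obtain
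$$S^{(j)}=\Sigma_j+o(\delta_j^2)\quad(j\le h),\qquad S^{(*)}=\epsilon^2\big(M+E\Sigma E^T+o(1)\big). \tag{4.7}$$

By Lemma 2.1(a), a positive fraction of the singular values of $W_1$ exceed $1/2$. The tail has bounded codimension, so $\lambda_i(M)\asymp1$ for each fixed $i$. Lemma 3.3 now gives (4.1).

*Step 3: the tail for balanced noise.* We have $\|M\|\le3+2\sqrt2+o(1)$. By Theorem 3.1(d), the limit of $E^TM^rE$ is found by replacing $E$ with $\Omega_{h+1}$, and $W_*$ with the compression $\omega_*$ of $\omega_1$ to the orthogonal complement of $\bigoplus_{j\le h}\operatorname{Im}\Omega_j$.

Consider the vectors $\ell_{s_r}\cdots\ell_{s_1}x$, where $r\ge0$ and $x$ is a column of $\Omega_{h+1}$. They are orthonormal, and the compression removes $\ell_s^Tx\in\operatorname{Im}\Omega_h$. The columns $x$ are therefore the vacuum vectors of mutually orthogonal full Fock spaces on two letters. These spaces are invariant under $\omega_*$ and $\omega_*^T$, and $\omega_*$ acts on each as the standard circular operator.

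Hence $\omega_*\omega_*^T+\omega_*^T\omega_*$ is the sum of the squares of two free standard semicircular operators. Its distribution $\chi$ is the free Poisson law of rate two [14]. This law has support $[3-2\sqrt2,\,3+2\sqrt2]$. To the right of the support, its Cauchy transform $\gamma(z)$ decreases from $1/(1+\sqrt2)$ to $0$ and satisfies
$$z=\frac1{\gamma(z)}+\frac2{1-\gamma(z)}. \tag{4.8}$$
We conclude that $E^TM^rE\to\big(\int x^r\,d\chi\big)I$ for all $r$. With the norm bound, this gives $E^T(zI-M)^{-1}E\to\gamma(z)I$ for $z>3+2\sqrt2$.

For such $z$, the number of eigenvalues of $M+E\Sigma E^T$ above $z$ equals the number of eigenvalues above $1$ of
$$\Sigma^{1/2}E^T(zI-M)^{-1}E\Sigma^{1/2}=\gamma(z)\Sigma+o(1).$$
By (4.8), $\gamma(z)x>1$ holds exactly when $\psi(x)>z$. The convergence of moments also shows that every open interval in the support of $\chi$ eventually contains an eigenvalue of $M$. So $\lambda_i(M)\to3+2\sqrt2$ for each fixed $i$. Altogether,
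$$\lambda_i(M+E\Sigma E^T)=\psi(\lambda_i(\Sigma))+o(1), \tag{4.9}$$
where $\lambda_i(\Sigma):=0$ if $i$ exceeds the order of $\Sigma$.

*Step 4: conclusion.* For balanced noise, (4.6) and Theorem 3.1(d) show that the eigenvalues of $\epsilon^{-2}\Sigma_1$ are asymptotic to those of $\Lambda$. For $1\le j\le h$, those of $\epsilon^{-2}\Sigma_{j+1}$ are asymptotic to the eigenvalues of $Y$ in generation $j$, each taken twice. Recall that $d^2\epsilon^2=\nu$ and $\lambda_i(Y)=1+\beta^2\lambda_i(S_{k-1})$.

In generations $1,\dots,h$ of $S_k$, the arguments of $\psi$ tend to infinity, so (4.2) and (4.3) follow from (4.7) and $\psi(x)\sim x$. In generation $h+1$ they follow from (4.9). In later generations, both sides are asymptotic to $(3+2\sqrt2)\nu$, by (4.9) and Step 1.

It remains to treat $h=\infty$. Take $J$ larger than the generations under consideration, and scale both $Y$ and $S$ by $(\delta_0,\dots,\delta_{J+1})$. By Lemma 3.2, both scaled matrices are bounded and $\tilde Y_{\le J}\succeq cI$. As in the proof of that lemma, only the $(0,0)$ block and the subdiagonal blocks of $A_s$ survive the scaling. Hence $S^{(j)}=\Sigma_j+o(\delta_j^2)$ for all $j\le J$, with $\Sigma_j$ given by (4.6). Lemma 3.3 and $\psi(x)\sim x$ finish the proof. ∎

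For an indecomposable structure, (4.1) gives $r_q\asymp d$ for all $k$ and $t$. It also gives $r_{2^jq}\asymp d$ as soon as $L\ge d^j$. With balanced noise we can compare the constants.

**Corollary 4.1.** *Let the role structure be indecomposable, the noise balanced and $k=\infty$. If $(1-t)d^j\to0$ for some $j\ge1$, then*
$$r_q\sim\frac{\lambda_q(\hat Y)}{\beta^2\nu\,\lambda_1(\Lambda)},\qquad r_{2q}\sim\dots\sim r_{2^jq}\sim\frac{\lambda_q(\Lambda)}{\beta^2\nu\,\lambda_1(\Lambda)} .$$
*Each of these $j$ false gaps is asymptotically at least as large as the true gap $r_q$.*

*Proof.* Since $\hat Y/L\to\hat X_\infty$ and $\beta^2d^2\rho\to1$, the eigenvalues of generation $0$ are asymptotic to $\beta^{-2}\lambda_i(\hat Y)$. By (4.2) and (4.3), those of generation $g$, for $1\le g\le j+1$, are asymptotic to $\nu(\beta^2\nu)^{g-1}\lambda_i(\Lambda)$, each repeated $2^{g-1}$ times. Finally, $\Lambda\succeq\lambda_q(\hat Y)I$ by (2.2). ∎

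**Remark 4.1.** The Perron eigenmatrix $\mathcal P[I]$ of $\Gamma_A$ is a multiple of the self-similarity matrix of Blondel et al. [6]. For $k=\infty$, (3.2) gives $Y=L\mathcal P[I]+O(1)$. Taking $L=e^n$ in (4.1) shows that $\lambda_i(\mathcal P[I])\asymp d^{-g(i)}$ when $m=q$. That similarity matrix therefore has the same sequence of false gaps. □

## 5 The Dominant Subspace

We now ask whether the ghosts affect the subspace used for clustering. Let $\theta_1\ge\dots\ge\theta_q$ be the principal angles between $\operatorname{Im}Z$ and a dominant $q$-dimensional invariant subspace of $S_k$. Since $\Pi A_s=\epsilon\Pi W_s$ and $S\succeq\Gamma[I]$, we always have
$$\Pi S\Pi=O(L\epsilon^2),\qquad \lambda_q(S)\ge c. \tag{5.1}$$

### 5.1 When the Roles Are Retained

**Theorem 5.1.** *If the role structure is indecomposable or $L=o(d)$, then $\theta_1\to0$. Under the hypothesis of Theorem 4.1 and for balanced noise,*
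$$\theta_i\sim\epsilon\,\sigma_i(H),\qquad H:=DC^T(CDC^T)^{-1},$$
*and $\sigma_i(H)\ge\sigma_i(C^+)$. Thus no principal angle is asymptotically smaller for $S_k$ than for $S_1$.*

*Proof.* A unit eigenvector $u$ with eigenvalue $\lambda$ satisfies $\lambda uu^T\preceq S$. By (5.1), $\|\Pi u\|^2=O(L\epsilon^2/\lambda)$. For the $q$ dominant eigenvectors, this tends to zero if $L=o(d)$. Under the hypothesis of Theorem 4.1 it is $O(\epsilon^2)$, because $\lambda\asymp L$.

In the latter case, write the dominant subspace as $\operatorname{Im}(U+F)$ with $U^TF=0$ and $F=O(\epsilon)$. Invariance gives $\Pi S(U+F)=FU^TS(U+F)$. By (2.3), (3.1) and (5.1),
$$\Pi S(U+F)=\epsilon\big(NDC^T+o(L)\big),\qquad U^TS(U+F)=CDC^T+o(L).$$
Hence $F=\epsilon NH+o(\epsilon)$. The formula follows from $\tan\theta_i=\sigma_i(F)$ and $N^TN\to I$.

The inequality is the Gauss–Markov argument. Since $CH=I$, we have $H=C^++KK^TH$, and so $H^TH\succeq(C^+)^TC^+$. For $k=1$ we have $H=C^+$. ∎

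### 5.2 When the Roles Are Displaced

If $m<q$, only $m$ of the true eigenvalues grow like $L$. Their ghosts grow at the same rate and eventually overtake the other roles.

**Theorem 5.2.** *Let the role structure be decomposable.*

*(a) If $L=O(d)$, then $r_q\asymp d/L$ and $r_m\asymp L$.*

*(b) If $L/d\to\infty$, then the eigenvectors for $\lambda_{m+1}(S_k),\dots,\lambda_{2m}(S_k)$ are asymptotically orthogonal to $\operatorname{Im}Z$. In particular, $\theta_1\to\pi/2$.*

*Proof.* For bounded $L$, (a) follows from (4.1). So assume that $L\to\infty$. Rotate $\mathbb R^q$ according to $\operatorname{Im}\hat X_\infty\oplus\ker\hat X_\infty$, so that $U=[\,U'\ U''\,]$ and $\Theta=\operatorname{diag}(\Theta',\Theta'')$. By (3.1), there is a fixed $X'\succ0$ such that
$$Y/L=U'X'U'^T+o(1),\qquad S/L=\rho\,U'X'U'^T+o(1). \tag{5.2}$$

We first bound $S$ on $\operatorname{Im}U''$. We have $U''^TA_s=\Theta_s''U''^T+\epsilon U''^TW_s$, and $U''^TW_sYW_s^TU''=o(L)$ by (5.2) and (2.3). For every fixed $\eta>0$ it follows that
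$$U''^TSU''\preceq(1+\eta)\,\Gamma_{\Theta''}[U''^TYU'']+o(L\epsilon^2)I .$$
Matrices supported on $\ker\hat X_\infty$ are orthogonal to the Perron eigenmatrix. So $\Gamma_{\Theta''}$ has norm $\rho''<\rho$ with respect to the Frobenius norm. Since $Y\preceq I+S/\rho_n$, the number $\xi:=\|U''^TSU''\|_F$ satisfies
$$\xi\le(1+\eta)\rho''(\sqrt q+\xi/\rho_n)+o(L\epsilon^2).$$
Choosing $\eta$ with $(1+\eta)\rho''<\rho$ gives
$$U''^TSU''=O(1)+o(L\epsilon^2). \tag{5.3}$$
By (5.1)–(5.3) and the minimax principle,
$$\lambda_m(S)\asymp L,\qquad \lambda_{m+1}(S)=O(1+L\epsilon^2),\qquad \lambda_{q+1}(S)=O(L\epsilon^2). \tag{5.4}$$

Next we exhibit the ghosts. The matrix $C':=[\,\Theta'\ \Theta'^T\,]$ has rank $m$. Let $K'$ be a basis of its kernel, and put
$$\Xi:=\Pi[\,W_1U'\ \ W_2U'\,]K',\qquad \Psi:=[\,U'\ \ \epsilon^{-1}\Xi\,].$$
The matrices $\Xi$ and $\Psi^TA_s$ are bounded. By (2.3), there is a $G'\succ0$ such that
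$$\Psi^T[\,A_1U'\ \ A_2U'\,]\to\begin{bmatrix}C'\\K'^TG'\end{bmatrix}.$$
This limit is invertible because $K'^TG'K'\succ0$. The first relation in (5.2) then gives $\Psi^TS\Psi\succeq cLI$, that is,
$$\|S^{1/2}(U'x+\Xi z)\|^2\ge cL\big(\|x\|^2+\epsilon^2\|z\|^2\big). \tag{5.5}$$

For (a), let $u=U'x+U''y+\Xi z$. From $S\succeq\Gamma[I]$, and from (5.3) and (5.5), we get respectively
$$\|S^{1/2}u\|\ge c(\|x\|+\|y\|)-\kappa\epsilon\|z\|,\qquad \|S^{1/2}u\|\ge c\sqrt L\,\epsilon\|z\|-\kappa\|y\| .$$
Use the first inequality to eliminate $\|y\|$ from the second. Since $L\to\infty$, we find that $\|x\|+\|y\|+\sqrt L\,\epsilon\|z\|\le\kappa\|S^{1/2}u\|$. As $L\epsilon^2=O(1)$, this implies $\lambda_{q+m}(S)\ge cL\epsilon^2$. Together with (5.1) and (5.4), it proves (a).

For (b), (5.4) and (5.5) show that $\lambda_i(S)\asymp L\epsilon^2$ for $m<i\le2m$. Let $u$ be a corresponding unit eigenvector. Then $u^TSu/L\to0$, so $U'^Tu\to0$ by (5.2). Also $\lambda_i(S)uu^T\preceq S$, so $U''^Tu\to0$ by (5.3). ∎

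**Remark 5.1.** Counting the roles fails before the subspace does. For $\sqrt d\ll L\ll d$, the dominant $q$-dimensional subspace is still correct, but $r_m/r_q\to\infty$. □

## 6 The Choice of the Scaling Parameter for Special Role Structures

In this section the noise is balanced and $k=\infty$.

### 6.1 Graphs without Structure

A directed Erdős–Rényi graph with edge probability $p=fP_{11}$ has $q=m=1$, $\Lambda=L$ and $\nu\sim np(1-p)$. For fixed $t$, Theorem 4.1 gives
$$\frac{\lambda_2(S_\infty)}{\nu}\to\begin{cases}3+2\sqrt2,&t\le2-\sqrt2,\\[1mm] \dfrac{2-t}{t(1-t)},&t>2-\sqrt2,\end{cases}\qquad\qquad \frac{\lambda_3(S_\infty)}{\nu}\to3+2\sqrt2 .$$
A false second role thus appears exactly when $t>2-\sqrt2\approx0.586$. Its source is the direction $Q_1=(W_1-W_2)U/\sqrt2+o(1)$, which is the normalized vector of out-degrees minus in-degrees. This difference vanishes for undirected graphs.

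If $(1-t)(np)^j\to0$, Corollary 4.1 gives
$$r_1\sim r_2\sim r_4\sim\dots\sim r_{2^j}\sim\frac{2np}{1-p}.$$

### 6.2 Communities and Block Cycles

The matrix $\Theta$ is normal for every symmetric role graph, including the community, overlapping and bipartite structures of [13, Section 5]. It is also normal for block cycles with roles of equal size. For $q\ge2$ these structures have $m=1$, so Theorem 5.2 applies to them.

**Corollary 6.1.** *Let $\Theta$ be normal and $q\ge2$, and put $\mu:=\sigma_q(\Theta)^2/\sigma_1(\Theta)^2\in(0,1)$. For fixed $t$, the gap $r_q$ of $S_\infty$ divided by that of $S_1$ tends to*
$$\phi(t)=\begin{cases}\dfrac1{1-\mu t},&t\le2-\sqrt2,\\[3mm] \dfrac{(3+2\sqrt2)\,t(1-t)}{(2-t)(1-\mu t)},&t>2-\sqrt2 .\end{cases}$$
*This function tends to $0$ as $t\to1$. Its unique maximizer and its maximum are*
$$t_*=\frac1{1+\sqrt{(1-\mu)/2}},\qquad \phi(t_*)=\left(\frac{1+\sqrt2}{1+\sqrt{2-2\mu}}\right)^2<3+2\sqrt2 .$$

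*Proof.* Normality gives $\Gamma_\Theta^i[I]=(2\Theta\Theta^T)^i$. Hence $\rho=2\sigma_1(\Theta)^2$ and $\hat Y=(I-t\Theta\Theta^T/\sigma_1(\Theta)^2)^{-1}$. We may take
$$K=\begin{bmatrix}\Theta^T\\-\Theta\end{bmatrix}(2\Theta\Theta^T)^{-1/2}.$$
Then $\Lambda=\hat Y$ and $CDC^T=2\Theta\Theta^T\hat Y$, and the formula for $\phi$ follows from (4.1) and (4.2). The function increases on $[0,2-\sqrt2]$. Beyond that interval,
$$\frac{3+2\sqrt2}{\phi(t)}=\frac2t+\frac{1-\mu}{1-t}-\mu .$$
This expression is strictly convex, and it attains its minimum $(1+\sqrt{2-2\mu})^2$ at $t_*>2-\sqrt2$. ∎

For example, the three-cycle with edge probabilities $0.6$ and $0.4$ used in [4] has $\mu=1/49$. The best parameter is $t_*\approx0.588$, and it enlarges the limiting gap by only about $1.2\%$.

### 6.3 A Safe Range for All Role Structures

For every $\Theta$ we have $\Gamma_\Theta^i[I]\preceq\|C\|^{2i}I$, and in particular $\rho\le\|C\|^2$. If $t\le(2-\sqrt2)\rho/\|C\|^2$, then $L$ is bounded and $\|\Lambda\|\le\|\hat Y\|\le1+\sqrt2$. By Theorem 4.1, no ghost appears. Asymptotically, this condition reads
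$$\beta^2\le\frac{2-\sqrt2}{\|AA^T+A^TA\|},$$
which can be checked from the graph alone. Section 6.1 shows that the constant cannot be increased.

## 7 Conclusion and Future Work

For directed graphs, long neighborhood patterns amplify the noise that leaves the role space through the kernel of $[\,\Theta\ \Theta^T\,]$. Taking $\beta$ close to its bound therefore creates false gaps at $2q,4q,\dots$ for indecomposable role structures. For decomposable ones, it shrinks the true gap and then corrupts the dominant subspace.

The exact ghost values were obtained for balanced noise, and for decomposable structures only when $L$ is bounded. It remains to find them in the other cases and to treat a rank-deficient $C$. Our results concern the exact matrices $S_k$, and it would be useful to know how many ghosts survive the truncations in the low-rank iteration of [8].

## Appendix A

We prove Lemma 2.1. Since $W_1=(A-\mathbb EA)/\sqrt\nu+O(\sqrt d/n)$, we may replace $W_1$ by the first term. Its entries are independent, centered and $O(d^{-1/2})$. In block $(a,b)$ their variance is asymptotic to $v_{ab}/(n\bar v)$, and for $r\ge2$ their $r$-th absolute moments are $O(n^{-1}d^{1-r/2})$.

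*Part (a).* The estimate of the Frobenius norm follows from Chebyshev's inequality. For the spectral norm we use the following consequence of the sharp matrix concentration theorem [7, Section 2.3] and Lehner's formula [12] (see also [3]).

Let $M$ be a sum of independent centered symmetric random matrices of order $3n$, each of norm $o(\log^{-2}n)$ uniformly. Suppose that $\|\mathbb EM^2\|=O(1)$ and that the covariance matrix of the entries of $M$ has norm $o(\log^{-3}n)$. Then, for every deterministic $T\succ0$,
$$\lambda_1(M)\le\lambda_1\big(T^{-1}+\mathbb E[MTM]\big)+o(1)$$
in probability.

We apply this with
$$\mathcal W=[\,W_1\ W_2\,],\qquad M=\begin{bmatrix}0&\mathcal W\\ \mathcal W^T&0\end{bmatrix},\qquad T=\operatorname{diag}(I_n,\,2^{-1/2}I_{2n}).$$
There is one summand for each entry of $A$, and its norm is $O(d^{-1/2})$. Each entry occurs four times in $M$, so the covariance matrix has norm $O(1/n)$. The hypotheses hold, and the resulting bound on $\lambda_1(M)=\|\mathcal W\|$ is $O(1)$. For balanced noise, $\mathbb E\mathcal W\mathcal W^T=2I+o(1)$ and $\mathbb E\mathcal W^T\mathcal W=I+o(1)$. Hence $T^{-1}+\mathbb E[MTM]=(1+\sqrt2)I+o(1)$.

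*Part (b).* This is Wigner's moment argument. The $(b,a)$ entry of $U^TW_{s_r}\cdots W_{s_1}U$ is
$$(n_an_b)^{-1/2}\sum\prod_{j=1}^r(W_{s_j})_{i_ji_{j-1}},$$
where the sum runs over the walks $i_0,\dots,i_r$ from role $a$ to role $b$. A walk with nonzero expectation uses each of its entries of $W_1$ at least twice. If it uses $e$ distinct entries, it visits at most $e+1$ nodes, and its expectation is $O(n^{-e}d^{\,e-r/2})$. Only walks with $r=2e$ and $e+1$ nodes therefore contribute to the limit.

Such a walk traverses each edge of a tree once in each direction. A step to a new node using $W_s$ is matched by a return using $W_{3-s}$. Summed over the new nodes of role $b'$ reached from a node of role $a'$, this pair of steps has limiting weight $\pi_{b'}v_{b'a'}/\bar v$ if $s=1$, and $\pi_{b'}v_{a'b'}/\bar v$ if $s=2$. The same terms arise on expanding $\Omega_0^T\omega_{s_r}\cdots\omega_{s_1}\Omega_0$, with $\ell_s$ making the forward step and $\ell_s^T$ the return. This proves convergence of the expectation.

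A pair of walks contributes to the variance only if the two walks share an entry and together use every entry at least twice. Their union is then connected, so with $e$ distinct entries it has at most $e+1$ nodes. The variance is thus $O(n^{-2}\,n^{e+1}\,n^{-e})=O(1/n)$, and Chebyshev's inequality completes the proof. ∎
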